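# Learning Partially Ordered Importance of Preferences: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of learning from comparisons how an agent combines known preferences, when their importance is an unknown partial order. The resulting rules, called priority operators, include the lexicographic, Pareto and ranked Pareto rules. We classify all hereditary classes of importance orders by the complexity of learning them, and find exactly two obstacles: disjoint unions of chains and disjoint unions of stars. A class that omits one order of each kind can be learned in polynomial time under every distribution, with priority operators as hypotheses. Learning any other class is equivalent to learning DNF formulas, and is unconditionally impossible with polynomially many statistical queries. The positive result rests on a structure theorem for set systems, which also yields a polynomial-time learning algorithm for DNF formulas in which no $k$ terms have $s$ private literals each, for fixed $k$ and $s$.

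## 1 Introduction

People often know that one consideration outweighs another without being able to rank them all. A family buying a car may put safety above price, and size above fuel economy, and yet be unable to choose between a safer car and a more economical one. A committee may let each chair overrule the members of her own subcommittee, but nobody else. In such cases importance is a partial order.

There is a canonical way to aggregate preferences along such an order. One outcome is at least as good as another if each of its losses is outweighed by a win on a more important preference. These rules are called *priority operators*. Andréka, Ryan and Schobbens [1] proved that they are the only ways of combining finitely many preference relations that satisfy four conditions in the style of Arrow: independence of irrelevant alternatives, dependence on preferences only, unanimity with abstentions, and preservation of transitivity. To learn a rule with these properties is therefore to learn a priority operator.

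Efficient learning algorithms are known when importance is given by ranks. Lexicographic orders can be learned greedily [10, 19], and conditional variants have also been studied [7]. Zhu and Truszczynski [23], whose work is our starting point, allowed preferences of equal rank, aggregated by the Pareto rule. They showed how to find in polynomial time ranks that explain given strict, equivalence and incomparability examples. For other extensions there are hardness results. Mindolin and Chomicki [16] proved that fitting a series-parallel importance order to sets of desirable and undesirable outcomes is NP-complete. Wilson, George and O'Sullivan [21] proved that inference is coNP-complete for hierarchical models that combine costs within a rank. These results concern particular representations, and do not tell us whether the agent's future comparisons can be predicted.

Our goal is to determine which structural assumptions on importance make such prediction possible. We consider every *hereditary* assumption, that is, every assumption that remains true when elements of the order are deleted. We show that if it excludes one disjoint union of chains and one disjoint union of stars, then the rule can be learned in polynomial time. Otherwise, learning it is equivalent to learning DNF formulas, which is intractable under established average-case assumptions [8, 9]. In the statistical query model, the classification holds with no complexity assumption.

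The main step is a structure theorem. If the importance order does not contain $k$ mutually incomparable groups, each made of a node and $s$ of its superiors, then the rule is a decision list of width $O(k^2s)$. The bound does not depend on the size, height or width of the order. The closest combinatorial work we know is by Atminas [3], who decomposes graphs that exclude star forests together with their complements. We exclude no complements, so that decomposition does not apply, but we use one of its covering observations.

The structure theorem also gives a common generalization of three classical learnable classes: DNF formulas with short terms [20], DNF formulas with few terms [17, 5], and decision lists that test single literals [18].

## 2 Preliminaries

A *preference* $p$ over a set $X$ of outcomes is a total preorder $\succeq_p$, with strict part $\succ_p$. A *profile* $P$ is a set of $n\ge1$ preferences. The *pattern* of an ordered pair $(x,y)$ of outcomes is $(A,B)$, where
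$$A=\{p\in P: x\succ_p y\},\qquad B=\{p\in P: y\succ_p x\}.$$
We call any pair of disjoint subsets of $P$ a pattern. Our algorithms access outcomes only through patterns, so $X$ may be an exponentially large combinatorial domain.

By an *order* we mean a finite strict partial order $(V,\rhd)$. We read $u\rhd v$ as "$u$ is more important than $v$", or "$u$ is above $v$", and write $U_v=\{u:u\rhd v\}$.

**Definition 1.** A *priority graph* over $P$ is a triple $G=(V,\rhd,\lambda)$, where $(V,\rhd)$ is an order and $\lambda$ maps $V$ onto $P$. It is *simple* if $\lambda$ is a bijection. A node $v$ *vetoes* a pattern $(A,B)$ if $\lambda(v)\in B$ and $\lambda(u)\notin A$ for every $u\in U_v$. The graph *accepts* a pattern if no node vetoes it, and *rejects* it otherwise. We write $x\succeq_G y$ if $G$ accepts the pattern of $(x,y)$.

As in [1], a preference may label several nodes. The ranked Pareto rule with ranking function $r$ is given by the simple graph in which $p\rhd q$ if and only if $r(p)<r(q)$. The importance order of the family in the introduction is not of this form, as it would require
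$$r(\mathit{safety})<r(\mathit{price})\le r(\mathit{size})<r(\mathit{economy})\le r(\mathit{safety}).$$

A *ranking* is a linear order $\pi$ of $P$, listed from the most important preference. Viewed as a priority graph, it accepts $(A,B)$ if and only if $A\cup B$ is empty or its first element in $\pi$ belongs to $A$. A nonempty set of rankings is also a priority graph, made of disjoint chains. It accepts the patterns that all its rankings accept. We need the following form of the familiar representation of a priority operator by linear extensions.

**Proposition 1.** *For every node $v$ of a priority graph $G$ there is a ranking $\pi_v$ that accepts all patterns accepted by $G$ and rejects all patterns vetoed by $v$.*

*Proof.* List the nodes so that each follows all nodes above it, starting with the nodes of $U_v$ and then $v$. This is possible by transitivity. Let $\pi_v$ order the preferences by their first occurrences as labels. The pattern $(\varnothing,\varnothing)$ is always accepted. For any other pattern $(A,B)$, let $u$ be the first listed node with a label in $A\cup B$. Then $\pi_v$ rejects the pattern exactly when $\lambda(u)\in B$, and in that case $u$ vetoes it. If $v$ vetoes the pattern, then $u\in U_v\cup\{v\}$. No label in this set belongs to $A$, so $\lambda(u)\in B$. □

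In particular, $\succeq_G$ is an intersection of lexicographic preorders, and so it is a preorder. We write $\succ$, $\prec$, $\approx$ and $|$ for strict preference, its converse, equivalence and incomparability. An *example* is a triple $\langle x,y,R\rangle$, where $R$ is one of these four symbols. It is *decided* by $G$ if $x\,R_G\,y$. Thus, an example specifies a *verdict* (accept or reject) on the pattern of $(x,y)$ and on that of $(y,x)$.

A class of orders is *hereditary* if it is closed under isomorphism and under taking induced suborders.

**Definition 2.** For $k,s\ge1$, a *$(k,s)$-grove* is an order consisting of $k$ disjoint components of $s+1$ nodes each, such that nodes in different components are incomparable, and each component has a *base* that is below its other $s$ nodes. It is a *chain forest* if every component is a chain. It is a *star forest* if the non-base nodes are pairwise incomparable. An order, or a priority graph on it, is *$(k,s)$-free* if it has no induced $(k,s)$-grove.

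For example, the $(2,1)$-free orders are the interval orders [11], and they include all orders given by ranks. Orders with no antichain of size $k$ are $(k,1)$-free. Orders in which each node has fewer than $s$ superiors are $(1,s)$-free. For $k\ge2$, stacking any number of $(k,s)$-free orders on top of one another gives a $(k,s)$-free order.

**Proposition 2.** *A hereditary class $\mathcal C$ omits some chain forest and some star forest if and only if there are $k,s$ such that all orders in $\mathcal C$ are $(k,s)$-free.*

*Proof.* The "if" part is immediate. Conversely, by heredity there is $m$ such that $\mathcal C$ omits both forests with parameters $(m,m)$. Consider a $(2m-1,m^2)$-grove. By Dilworth's theorem, the non-base nodes of each component include a chain or an antichain of size $m$. The same alternative holds in $m$ components, so the grove contains one of the omitted forests. Hence all orders in $\mathcal C$ are $(2m-1,m^2)$-free. □

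A *$\mathcal C$-graph* is a priority graph whose order belongs to $\mathcal C$. We study two problems.

PRIORITY-FIT-$\mathcal C$: Given a set $E$ of examples, all decided by some $\mathcal C$-graph, find a priority graph that decides all of $E$ and has size polynomial in $n$, independently of $|E|$.

PRIORITY-LEARN-$\mathcal C$: Pairs of outcomes are drawn independently from an unknown distribution, and each is labeled with its relation under an unknown $\mathcal C$-graph with at most $N$ nodes. Given $n,N,\epsilon,\delta$, find with probability at least $1-\delta$ a hypothesis that mislabels a fresh pair with probability at most $\epsilon$.

The second problem is PAC learning [20]. Polynomial time means polynomial in $n,N,1/\epsilon,1/\delta$, and any hypothesis that can be evaluated in polynomial time is allowed. In the *statistical query* model [14], the learner sees no examples. Instead, it may ask for the probability of any event concerning a labeled pair, up to an additive tolerance. Our main result is the following.

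**Theorem 1.** *Let $\mathcal C$ be a hereditary class of orders.*

1. *If $\mathcal C$ omits some chain forest and some star forest, then* PRIORITY-FIT-$\mathcal C$ *and* PRIORITY-LEARN-$\mathcal C$ *can be solved in polynomial time, independent of $N$, with priority graphs as hypotheses. The latter problem also has a polynomial-time statistical query algorithm with inverse-polynomial tolerance.*
2. *Otherwise,* PRIORITY-LEARN-$\mathcal C$ *can be solved in polynomial time if and only if DNF formulas are PAC learnable in polynomial time. Moreover, it cannot be solved with polynomially many statistical queries of inverse-polynomial tolerance. Both statements remain true if the target is required to be simple.*

## 3 Learning Grove-Free Importance Orders

### 3.1 A theorem on set systems

Let $\mathcal U$ be a family of subsets of a finite set $V$. Given $k$ members of $\mathcal U$, an element of one of them is *private* if it belongs to none of the other $k-1$. We call $\mathcal U$ *$(k,s)$-free* if no $k$ members have at least $s$ private elements each.

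**Proposition 3.** *If an order $(V,\rhd)$ is $(k,s)$-free, then so is the family $\{U_v:v\in V\}$.*

*Proof.* Suppose that $U_{v_1},\dots,U_{v_k}$ have sets $L_1,\dots,L_k$ of $s$ private elements each, and put $V_i=L_i\cup\{v_i\}$. Suppose that $a\unrhd b$ for some $a\in V_i$ and $b\in V_j$ with $i\ne j$. Choose $u\in L_i$ with $u\unrhd a$. Then $u\unrhd v_j$, and since $u\notin U_{v_j}$, we have $u=v_j$. Hence $v_j\rhd v_i$ and $L_j\subseteq U_{v_i}$, a contradiction. So the sets $V_i$ are disjoint and mutually incomparable, and they form a $(k,s)$-grove. □

A *complex* on $V$ is a nonempty family $K$ of subsets of $V$, called *faces*, that is closed under taking subsets. In our application, the faces will be the sets of nodes that can win together in a comparison not yet explained. For a face $F$ and a member $U\in\mathcal U$ disjoint from $F$, let
$$\mathit{ext}(F,U)=\{u\in U: F\cup\{u\}\in K\}.$$
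We call $F$ *saturated* if $|\mathit{ext}(F,U)|<s$ for every $U\in\mathcal U$ disjoint from $F$. We will show that every complex has a small saturated face.

We need two auxiliary facts. The first is Observation 4.2 of [3], and we include its short proof.

**Proposition 4.** *Let $k\ge2$ and let $\mathcal U$ be $(k,s)$-free. There are at most $k-1$ members of $\mathcal U$ whose union $Z$ satisfies $|U\setminus Z|<s$ for all $U\in\mathcal U$.*

*Proof.* Choose at most $k-1$ members with the largest union $Z$, and suppose that $|U\setminus Z|\ge s$. By maximality, exactly $k-1$ members were chosen. Among these and $U$, some member has fewer than $s$ private elements, and it is not $U$. Replacing it with $U$ gives a union of size at least $|Z|+s-(s-1)$, a contradiction. □

**Proposition 5.** *Let $k\ge2$, $t\ge1$, and let $\mathcal U$ be $(k,s)$-free. Let $F$ be a face such that no face $F'\supseteq F$ with $|F'|\le|F|+(k-1)(t-1)$ is saturated. Then there are $W\in\mathcal U$ disjoint from $F$ and $Y\subseteq W$ such that $|Y|=t$ and $F\cup Y\in K$.*

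*Proof.* Apply Proposition 4 to the family of members disjoint from $F$, obtaining a union $Z$. If a face $F'\supseteq F$ is not saturated, then some $U$ disjoint from $F'$ has $|\mathit{ext}(F',U)|\ge s$. Since $|U\setminus Z|<s$, the face $F'$ can be extended by a new element of $Z$.

Starting from $F$, we can do this $(k-1)(t-1)+1$ times. Some $t$ of the added elements lie in the same one of the at most $k-1$ members that form $Z$. Take this member as $W$ and these elements as $Y$. □

Iterating Proposition 5 gives sets $Y_i\subseteq W_i$ such that $W_i$ avoids all earlier $Y_j$. This does not yet yield private elements, since $W_i$ may contain all later $Y_j$. We overcome this with two passes. The first chooses extremal sets going forward. The second chooses the $W_i$ going backward, using the later sets $Y_j$ as a competitor to each extremal choice.

**Theorem 2.** *If $\mathcal U$ is $(k,s)$-free, then every complex on $V$ has a saturated face with at most $64k^2s-s$ elements.*

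*Proof.* If $k=1$, every member of $\mathcal U$ has fewer than $s$ elements, and the empty face is saturated. Let $k\ge2$, and set
$$t=2s,\qquad h=8k,\qquad w=t\binom h2+(k-1)(t-1).$$
Then $w\le 8ks(8k-1)+2ks\le 64k^2s-s$. Suppose that no face with at most $w$ elements is saturated. We say that a set $C$ *catches* $U$ if $|C\cap U|\ge t$.

*The forward pass.* We choose sets $F_1,\dots,F_{h-1}$ in turn. Write $F_{<i}=F_1\cup\dots\cup F_{i-1}$, and let $\mathcal U_i$ consist of the members of $\mathcal U$ disjoint from $F_{<i}$. A set $C$ is *admissible at stage $i$* if
$$|C|\le(h-i)t,\qquad C\cap F_{<i}=\varnothing,\qquad F_{<i}\cup C\in K.$$
The empty set is admissible. Let $F_i$ be an admissible set that catches the largest number of members of $\mathcal U_i$.

The face $F_{<h}$ has at most $t\binom h2$ elements. By Proposition 5, there are $W_h\in\mathcal U_h$ and $Y_h\subseteq W_h$ with $|Y_h|=t$ and $F_{<h}\cup Y_h\in K$.

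*The backward pass.* For $i=h-1,\dots,1$, we choose $W_i\in\mathcal U_i$ and a $t$-element set $Y_i\subseteq W_i\cap F_i$. Suppose this has been done for larger indices, and let $C=Y_{i+1}\cup\dots\cup Y_h$. This set has $(h-i)t$ elements, is disjoint from $F_{<i}$, and satisfies $F_{<i}\cup C\subseteq F_{<h}\cup Y_h$. Thus it is admissible at stage $i$.

The set $C$ catches $W_{i+1}\in\mathcal U_{i+1}\subseteq\mathcal U_i$, whereas $F_i$ is disjoint from $W_{i+1}$. Since $F_i$ catches at least as many members of $\mathcal U_i$ as $C$ does, some $W_i\in\mathcal U_i$ is caught by $F_i$ and not by $C$. Let $Y_i$ consist of any $t$ elements of $W_i\cap F_i$.

Each $W_i$ avoids the sets $Y_j$ with $j<i$, and has fewer than $t$ elements in the union of those with $j>i$. The sets $Y_j$ are pairwise disjoint, so
$$\sum_{j\ne i}|W_i\cap Y_j|<t\qquad(i=1,\dots,h).\tag{1}$$

*Selecting $k$ members.* Form $I\subseteq\{1,\dots,h\}$ by including each index independently with probability $1/4$. For $i\in I$, let $c_i=\sum_{j\in I\setminus\{i\}}|W_j\cap Y_i|$. By (1), the expectation of $\sum_{i\in I}c_i$ is at most $ht/16=ks$. So the expected number of $i\in I$ with $c_i>s$ is at most $k$, while the expected size of $I$ is $2k$.

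It follows that some $I$ has at least $k$ indices $i$ with $c_i\le s$. For each of them, at least $t-s=s$ elements of $Y_i\subseteq W_i$ belong to no $W_j$ with $j\in I\setminus\{i\}$. These $W_i$ are therefore distinct, and any $k$ of them have at least $s$ private elements each, a contradiction. □

### 3.2 Veto lists

A *test* on a pattern $(A,B)$ is a condition of the form $p\in A$, $p\notin A$ or $p\in B$. A *$d$-term* is a conjunction of at most $d$ tests, regarded as a set. We write $M$ for the number of $d$-terms, so $M\le(3n+1)^d$.

A *veto list of width $d$* for $G$ is a sequence of entries $(T,o)$ with distinct $d$-terms $T$, where $o$ is either the word *accept* or a node of $G$. We require that every pattern satisfy some term of the list, and that the first such entry be correct. That is, if $o$ is *accept* then $G$ accepts the pattern, and if $o$ is a node then this node vetoes the pattern. A veto list is thus a decision list [18] that also gives a reason for each rejection.

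**Theorem 3.** *Every $(k,s)$-free priority graph has a veto list of width $64k^2s$.*

*Proof.* Let $D$ be the set of patterns that satisfy no term of the list constructed so far, and assume that $D\ne\varnothing$. It suffices to find an entry whose term is satisfied by some pattern in $D$, and which is correct for all patterns in $D$ that satisfy it. Such a term is necessarily new, and appending the entry makes $D$ smaller.

Consider the complex
$$K=\{F\subseteq V:\lambda(F)\subseteq A\text{ for some }(A,B)\in D\}.$$
By Proposition 3 and Theorem 2, it has a face $F$ of size at most $64k^2s-s$ that is saturated with respect to $\{U_v:v\in V\}$. Let $T_F$ be the conjunction of the tests $\lambda(u)\in A$ for $u\in F$. Some pattern in $D$ satisfies $T_F$. If $G$ accepts all such patterns, we use the entry $(T_F,\mathit{accept})$.

Otherwise, some $(A_0,B_0)\in D$ satisfies $T_F$ and is vetoed by a node $v$. No label of $U_v$ is in $A_0$, so $U_v\cap F=\varnothing$. By saturation, $S=\mathit{ext}(F,U_v)$ has at most $s-1$ elements. The term
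$$T\;=\;T_F\ \wedge\ \bigwedge_{u\in S}(\lambda(u)\notin A)\ \wedge\ (\lambda(v)\in B)$$
has at most $64k^2s$ tests and is satisfied by $(A_0,B_0)$.

Let $(A,B)\in D$ satisfy $T$, and suppose that $\lambda(u)\in A$ for some $u\in U_v$. Then $F\cup\{u\}\in K$, so $u\in S$, contrary to $T$. Hence $v$ vetoes $(A,B)$, and we use the entry $(T,v)$. □

### 3.3 The learning algorithm

Theorem 3 allows us to apply Rivest's algorithm for decision lists. However, a decision list that fits the examples need not define a transitive relation, which makes it unsuitable for choosing optimal outcomes. We therefore give an algorithm whose hypotheses are always priority graphs.

The algorithm works with equivalence queries [2]. It proposes a graph and receives a *counterexample*, a pattern on which the proposal and the target $G$ disagree. It keeps one ranking for each term. The intended job of this ranking is to reject the patterns that reach the term in a veto list, while accepting everything that $G$ accepts.

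Two known demotion procedures are run together. Preferences are demoted within a ranking, as in algorithms for lexicographic orders (cf. [22]). Terms are demoted within the list, as in online learning of decision lists [13]. We call the algorithm $\mathit{Prioritize}(P,d)$.

1. For each $d$-term $T$, set $\mathit{level}(T)=1$ and $r_T(p)=1$ for all $p\in P$.
2. Call $T$ *active* if $\mathit{level}(T)\le M$. Let $\pi_T$ sort $P$ by increasing $r_T$, breaking ties in a fixed way. Propose $H=\{\pi_T:T\text{ is active}\}$.
3. If there is no counterexample, return $H$. Otherwise, let $(A,B)$ be one.
   - (a) If $G$ accepts $(A,B)$, choose an active $T$ such that $\pi_T$ rejects it.
   - (b) If $G$ rejects $(A,B)$, choose $T$ of least level among the active terms that $(A,B)$ satisfies.
4. Let $p$ be the first element of $A\cup B$ in $\pi_T$. If $r_T(p)<n$, increase $r_T(p)$ by one. Otherwise, increase $\mathit{level}(T)$ by one and reset all values of $r_T$ to $1$. Go to step 2.

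**Theorem 4.** *Let $G$ be a $(k,s)$-free priority graph and $d=64k^2s$. Then every step of $\mathit{Prioritize}(P,d)$ can be carried out, and the algorithm receives at most $n^2M^2$ counterexamples. Each proposal is a priority graph with at most $nM$ nodes, and the total running time is $(n+1)^{O(k^2s)}$.*

*Proof.* Fix a veto list given by Theorem 3. Let $(T_1,v_1),\dots,(T_m,v_m)$ be its entries other than the *accept* entries, in order. Then $m\le M$, and $m\ge1$ because $G$ rejects $(\varnothing,P)$. Every rejected pattern satisfies some $T_i$, and it is vetoed by $v_i$ for the least such $i$. Let $\mathit{pos}_i(p)$ be the position of $p$ in the ranking $\pi_{v_i}$ of Proposition 1. We claim that throughout the run, for each $i$:

($*$) $\mathit{level}(T_i)\le i$, and if $\mathit{level}(T_i)=i$ then $r_{T_i}(p)\le\mathit{pos}_i(p)$ for all $p\in P$.

This holds initially. While it holds, all $T_i$ are active, so $H$ is nonempty and the choice in step 3(b) is possible. The choice in step 3(a) is possible because $H$ rejects the pattern. Also, $A\cup B\ne\varnothing$, since every priority graph accepts $(\varnothing,\varnothing)$.

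An update can affect ($*$) only if $T=T_i$ for some $i$. If $\mathit{level}(T_i)<i$, then either the level is unchanged, or it increases by one and $r_{T_i}$ is reset. In both cases ($*$) is preserved.

Suppose that $\mathit{level}(T_i)=i$. We show that $\pi_{v_i}$ agrees with $G$ on $(A,B)$. In case (a), this follows from Proposition 1. In case (b), the terms $T_j$ with $j<i$ are active and have levels below $i$, so $(A,B)$ satisfies none of them. Since it satisfies $T_i$, it is vetoed by $v_i$, and $\pi_{v_i}$ rejects it.

On the other hand, $\pi_T$ disagrees with $G$ on $(A,B)$. In case (a) this holds by the choice of $T$, and in case (b) because all rankings in $H$ accept the pattern. Therefore the first element $q$ of $A\cup B$ in $\pi_{v_i}$ differs from $p$, and
$$r_T(p)\le r_T(q)\le\mathit{pos}_i(q)<\mathit{pos}_i(p)\le n.$$
So step 4 increases $r_T(p)$ by one, and ($*$) is preserved.

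Each term is updated at most $n(n-1)+1\le n^2$ times at each of its at most $M$ active levels. This bounds the number of counterexamples by $n^2M^2$. Each round takes time polynomial in $n$, $d$ and $M$. □

**Corollary 1.** *If all orders in $\mathcal C$ are $(k,s)$-free, then the conclusions of Theorem 1(1) hold.*

*Proof.* To solve PRIORITY-FIT-$\mathcal C$, run *Prioritize*, taking counterexamples from the $2|E|$ verdicts specified by $E$. The result decides all of $E$ and has at most $nM$ nodes.

To solve PRIORITY-LEARN-$\mathcal C$, fit a sample of size $\ell\ge\epsilon^{-1}(Mn\ln n+\ln(1/\delta))$. There are at most $(n!)^M$ possible outputs. The probability that one with error above $\epsilon$ decides the whole sample is at most $(n!)^Me^{-\epsilon\ell}\le\delta$.

For statistical queries we adapt Rivest's algorithm in the usual way (cf. [14]). Draw a pair, reverse it with probability $1/2$, and take its pattern. It suffices to predict the verdict on this pattern with error $\epsilon/2$, since the verdicts on both orientations of a pair determine its label.

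We build a decision list using tolerance $\tau=\epsilon/(4M)$. For each unused $d$-term $T$ and each verdict $b$, estimate the probability that the pattern satisfies $T$, satisfies no used term, and has a verdict other than $b$. Append an entry $(T,b)$ whose estimate is at most $\tau$, and repeat until there is none.

As long as some term of the target's veto list is unused, the first such term qualifies, because its true probability with the correct verdict is $0$. So the final list covers all patterns. Each of its at most $M$ entries contributes error at most $2\tau$. □

The algorithm applies to Boolean formulas as well. We regard each term of a DNF formula as a set of literals.

**Corollary 2.** *Nonempty DNF formulas over $\nu$ variables in which no $k$ terms have $s$ private literals each can be learned exactly from equivalence queries, with DNF hypotheses, in time $(\nu+1)^{O(k^2s)}$.*

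*Proof.* By negation, it suffices to consider CNF formulas. Take one preference for each literal, and one more preference $p_0$. Form a graph with one maximal node for each literal and, for each clause, a node labeled $p_0$ that is below exactly the literals of the clause. A $(k,s)$-grove would give $k$ clauses with $s$ private literals each, so the graph is $(k,s)$-free.

Map an assignment to the pattern $(A,\{p_0\})$, where $A$ is its set of true literals. The graph accepts this pattern exactly when the formula is true. A ranking accepts it exactly when some literal preceding $p_0$ is true. Thus, on these patterns, each proposal of *Prioritize* is a CNF formula, and Theorem 4 applies. □

Formulas with terms of length at most $s$ satisfy the condition with parameters $(1,s+1)$, and formulas with $k$ terms satisfy it with $(k+1,1)$. A decision list that tests single literals satisfies it with $(2,2)$: write one term for each accepting rule, consisting of its literal and the negations of the literals of the earlier rejecting rules.

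## 4 Limits of Learning Importance

Throughout this section, $X=\{0,1\}^P$, and each preference $p$ prefers $1$ to $0$ in coordinate $p$ and ignores the other coordinates. Every pattern $(A,B)$ is realized by the indicator vectors of $A$ and $B$, and we identify it with this pair of outcomes.

### 4.1 The hard classes

**Theorem 5.** *If a hereditary class $\mathcal C$ contains a $(k,s)$-grove for all $k$ and $s$, then the conclusions of Theorem 1(2) hold.*

*Proof.* Learning DNF and learning CNF formulas are equivalent by negation. A graph with $N$ nodes accepts $(A,B)$ if and only if
$$\bigwedge_{v\in V}\Big(\lambda(v)\notin B\ \vee\bigvee_{u\in U_v}\lambda(u)\in A\Big).$$
This is a CNF formula with $N$ clauses over $2n$ variables. Learning it with error $\epsilon/2$ on randomly oriented pairs, as in Corollary 1, solves PRIORITY-LEARN-$\mathcal C$.

For the converse we use the copying of variables from [15]. Let $\varphi$ be an unknown CNF formula with $m$ clauses over $\nu\ge1$ variables. (If only an upper bound $m$ is known, repeat clauses.) Introduce a preference $q_j$ for each $j\le m$, and a preference $p_{j,l}$ for each $j\le m$ and each of the $2\nu$ literals $l$. Thus $n=m(2\nu+1)$.

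Take an $(n,2\nu)$-grove in $\mathcal C$. For $j\le m$, label the base of its $j$th component by $q_j$. Label distinct non-base nodes of this component by the preferences $p_{j,l}$ such that $l$ occurs in the $j$th clause. Put each remaining preference on the base of a separate unused component, and delete all unlabeled nodes. By heredity, the result is a simple $\mathcal C$-graph $G_\varphi$.

Map an assignment $z$ to the pattern $(A_z,B)$, where
$$A_z=\{p_{j,l}: j\le m,\ l\text{ is true under }z\},\qquad B=\{q_1,\dots,q_m\}.$$
This map does not depend on $\varphi$. The node labeled $q_j$ vetoes $(A_z,B)$ exactly when $z$ falsifies the $j$th clause. The reverse pattern $(B,A_z)$ is always rejected, because $A_z\ne\varnothing$ and no node lies below a node labeled $q_j$. So the label of the pair is $\succ$ if $z$ satisfies $\varphi$, and $|$ otherwise. Examples for $\varphi$ therefore translate into examples for $G_\varphi$, and a hypothesis for $G_\varphi$ gives one for $\varphi$ with no larger error.

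The same map turns each statistical query about $G_\varphi$ into one about $\varphi$ with the same tolerance. Blum et al. [4] proved that polynomial-size DNF formulas, and hence CNF formulas, cannot be learned with polynomially many statistical queries of inverse-polynomial tolerance. This gives the remaining statement. □

Theorem 1 now follows from Proposition 2, Corollary 1 and Theorem 5.

In particular, Pareto combinations of lexicographic orders on disjoint sets of attributes are as hard to learn as DNF formulas. So are the series-parallel importance orders of [16], whatever representation the learner uses.

### 4.2 The exponent and the form of the hypothesis

Our last two results show that two features of Theorem 4 cannot be removed. First, in any bound that depends only on $n$, the exponent must grow with the product $ks$.

**Proposition 6.** *Let $\rho=(k-1)s-1\ge1$ and $n>\rho$. For sufficiently small constant $\epsilon$ and $\delta$, learning $(k,s)$-free priority graphs of unrestricted size over $n$ preferences requires $\Omega\big(\binom{n-1}{\rho}\big)$ examples.*

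*Proof.* Fix $p_0\in P$, and let $\mathcal R$ be any family of $\rho$-element subsets of $P'=P\setminus\{p_0\}$. Take a maximal node for each preference in $P'$. For each $R\in\mathcal R\cup\{\varnothing\}$, take a node labeled $p_0$ that is below exactly the nodes of $P'\setminus R$. A base of a $(k,s)$-grove would be a node labeled $p_0$ that is incomparable to $(k-1)s>\rho$ nodes of $P'$. So the graph is $(k,s)$-free.

For a $\rho$-element set $R\subseteq P'$, the label of $(R,\{p_0\})$ is $|$ if $R\in\mathcal R$, and $\succ$ otherwise. Thus these $\binom{n-1}{\rho}$ pairs are shattered. PAC learning requires a number of examples at least proportional to the size of any shattered set [6]. □

Second, the learner must be allowed to use a preference more than once. The reduction follows the one of Pitt and Valiant [17] for two-term DNF formulas.

**Proposition 7.** *It is NP-hard to distinguish sets of examples decided by some simple $(3,1)$-free graph from sets of examples decided by no simple graph.*

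*Proof.* We reduce from *set splitting* [12]: given nonempty subsets $S_1,\dots,S_m$ of a finite set $Q$, decide whether $Q$ can be partitioned into two parts that both meet every $S_j$. Let $P=Q\cup\{q_1,q_2\}$. Give the label $\succ$ to each pair $(S_j,\{q_1,q_2\})$, and the label $|$ to each pair $(\{p\},\{q_1,q_2\})$ with $p\in Q$.

($\Rightarrow$) Given a splitting $Q_1,Q_2$, put the elements of $Q_c$ above $q_c$ for $c=1,2$, with no other relations. This simple graph is $(3,1)$-free and decides all the examples.

($\Leftarrow$) Given a simple graph that decides all the examples, let $Q_c=\{p\in Q:p\rhd q_c\}$. By the strict examples, each $S_j$ meets both $Q_1$ and $Q_2$. By the incomparability examples, $Q_1$ and $Q_2$ are disjoint. So $Q_1$ and $Q\setminus Q_1$ form a splitting. □

Thus, unless P = NP, the ability to fit one node per preference, which holds for ranks [23], is lost well before learnability is.

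## 5 Conclusions

We classified the hereditary assumptions on the importance of preferences under which the aggregation rule can be learned from examples. Chain forests and star forests are the only obstacles. If one of each is excluded, the rule has a veto list of bounded width and can be learned in polynomial time as a Pareto combination of lexicographic orders. Otherwise, learning it is equivalent to learning DNF formulas.

Several questions remain. Our algorithm is polynomial, but with the width $64k^2s$ it is not practical. For $k\ge2$, the best exponent of $n$ lies between $(k-1)s-1$ and $O(k^2s)$. This determines its order of growth in $s$, but we do not know whether its dependence on $k$ is linear. It would also be interesting to classify the hereditary classes for which a consistent simple graph can be found in polynomial time, and to extend the dichotomy to models in which importance depends on the outcomes being compared.

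## References

[1] Hajnal Andréka, Mark Ryan, and Pierre-Yves Schobbens. Operators and laws for combining preference relations. *Journal of Logic and Computation*, 12:13–53, 2002.

[2] Dana Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[3] Aistis Atminas. Classes of graphs without star forests and related graphs. arXiv:1711.01483, 2017.

[4] Avrim Blum, Merrick Furst, Jeffrey Jackson, Michael Kearns, Yishay Mansour, and Steven Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC*, 1994.

[5] Avrim Blum and Mona Singh. Learning functions of $k$ terms. In *Proceedings of COLT*, 1990.

[6] Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

[7] Richard Booth, Yann Chevaleyre, Jérôme Lang, Jérôme Mengin, and Chattrakul Sombattheera. Learning conditionally lexicographic preference relations. In *Proceedings of ECAI*, pages 269–274, 2010.

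[8] Amit Daniely and Shai Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *Proceedings of COLT*, 2016.

[9] Amit Daniely and Gal Vardi. From local pseudorandom generators to hardness of learning. In *Proceedings of COLT*, 2021.

[10] József Dombi, Csanád Imreh, and Nándor Vincze. Learning lexicographic orders. *European Journal of Operational Research*, 183:748–756, 2007.

[11] Peter C. Fishburn. Intransitive indifference with unequal indifference intervals. *Journal of Mathematical Psychology*, 7:144–149, 1970.

[12] Michael R. Garey and David S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[13] David Helmbold, Robert Sloan, and Manfred K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.

[14] Michael Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45:983–1006, 1998.

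[15] Michael Kearns, Ming Li, Leonard Pitt, and Leslie G. Valiant. On the learnability of Boolean formulae. In *Proceedings of STOC*, 1987.

[16] Denis Mindolin and Jan Chomicki. Preference elicitation in prioritized skyline queries. *The VLDB Journal*, 20:157–182, 2011.

[17] Leonard Pitt and Leslie G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35:965–984, 1988.

[18] Ronald L. Rivest. Learning decision lists. *Machine Learning*, 2:229–246, 1987.

[19] Michael Schmitt and Laura Martignon. On the complexity of learning lexicographic strategies. *Journal of Machine Learning Research*, 7:55–83, 2006.

[20] Leslie G. Valiant. A theory of the learnable. *Communications of the ACM*, 27:1134–1142, 1984.

[21] Nic Wilson, Anne-Marie George, and Barry O'Sullivan. Computation and complexity of preference inference based on hierarchical models. In *Proceedings of IJCAI*, 2015.

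[22] Fusun Yaman, Thomas J. Walsh, Michael L. Littman, and Marie desJardins. Democratic approximation of lexicographic preference models. *Artificial Intelligence*, 175:1290–1307, 2011.

[23] Ying Zhu and Miroslaw Truszczynski. Learning importance of preferences. In *GCAI 2016*, volume 41 of *EPiC Series in Computing*, pages 81–94, 2016.
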